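# Forgetting Under a Growing Rate Budget: Sharp Limits for the Multitask Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a larger information budget make the optimal shared representation worse at one of its own tasks? We show that in the multitask Gaussian information bottleneck it can, and we determine by how much. In dimension $d$, the optimal residual covariances at rates $R<R'$ satisfy $\operatorname{tr}(K_R^{-1}K_{R'})<d$. Scalar tasks with weights $\pi_t$ lose amounts $f_t$ of information with $\sum_t\pi_t4^{f_t}<1$, and for $d$ equally weighted tasks every pattern obeying this inequality occurs. The worst-case loss of a scalar task is exactly $\frac12\log_2d$ bits, and a task can lose all the information it had. With SNR at most $L$, the worst case is $\frac12\log_2\min\{d,\sqrt{1+L}\}$ to within $2.5$ bits. Forgetting can also be avoided at bounded cost: one nested representation has at most twice the optimal distortion at every rate, whatever the dimension and SNR.

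## 1 Introduction

A representation shared by several tasks is often re-optimized when more storage or bandwidth becomes available. Average performance can only improve, but the user of one task has no such guarantee. Stiles and Wornell (2026) study these representations through a multitask version of the Gaussian information bottleneck (Tishby et al., 1999; Chechik et al., 2005). They find that the order of priority among directions can reverse as the rate grows. In their example the task matrices commute, and they note that neither allocation ever falls. For a general suite, a stronger failure is conceivable: *can the optimal representation use a larger budget to discard what it knew about a task, and if so, how much?*

We call this *forgetting*. It is an analogue of the Alabama paradox, in which a state loses a seat when the legislature grows (Balinski and Young, 1982). The tasks and weights stay fixed and both representations are globally optimal, so the effect has nothing to do with training dynamics.

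The neighboring literature concerns successive refinement (Equitz and Cover, 1991). Under squared error, refinement costs at most half a bit per sample (Lastras and Berger, 2001). Nayak et al. (2010) show that Gaussian vectors with individual distortion constraints need not be refinable, and quantify the rate loss in two dimensions. Yang et al. (2017) and Mahvari et al. (2021) characterize layered bottleneck regions. In these works the requirements of each stage are prescribed. Here one fixed objective selects the per-task distortions, and we ask which pairs it can select.

The closest precursor is Gaussian caching. For two files and Gaussian codebooks, Op 't Veld and Gastpar (2020) show that a growing cache shifts from exploiting correlation to following the user's preference. A similar switch, near the common information of Wyner (1975), drives our examples. We know of no earlier bound on forgetting in general dimension.

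Our main result is a pair of inequalities between the optima at any two rates, with a construction showing that they are sharp. They determine how much one task can lose, how many tasks can lose, and how much extra rate a given loss requires. We then find the effect of bounded SNR and construct a near-optimal representation that never forgets.

## 2 From Reversal to Forgetting

### 2.1 Model and Optimality Conditions

We use the model of Stiles and Wornell (2026), with information measured in bits. The input is $X\sim\mathcal N(0,I_d)$. There are finitely many tasks
$$Y_t=A_tX+\epsilon_t\in\mathbb R^{k_t},\qquad \epsilon_t\sim\mathcal N(0,N_t),\quad N_t\succ0,$$
with noise independent of $X$ and weights $\pi_t>0$ summing to one. A task is *scalar* if $k_t=1$. Put $H_t=A_t^\top N_t^{-1}A_t$ and $\bar k=\sum_t\pi_tk_t$, and assume $\overline H=\sum_t\pi_tH_t\succ0$.

An encoder $Z$ of $X$ has distortions $D_t(Z)=I(X;Y_t\mid Z)$ and $D_\pi(Z)=\sum_t\pi_tD_t(Z)$. The least value of $D_\pi(Z)$ subject to $I(X;Z)\le R$ is $D^*_\pi(R)$. For $K\succ0$, define
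$$\Sigma_t(K)=N_t+A_tKA_t^\top,\qquad D_t(K)=\tfrac12\log_2\frac{\det\Sigma_t(K)}{\det N_t},\qquad \rho(K)=-\tfrac12\log_2\det K,$$
$$G_t(K)=A_t^\top\Sigma_t(K)^{-1}A_t,\qquad G(K)=\sum_t\pi_tG_t(K),\qquad D_\pi(K)=\sum_t\pi_tD_t(K).$$
The map $G$ is nonincreasing in the Loewner order, and $0\prec G(K)\preceq\overline H$. The Woodbury identity gives $G_t(K)\prec K^{-1}$.

**Proposition 1** (Stiles and Wornell, 2026, Propositions 1 and 3). *The value $D_\pi^*(R)$ is the minimum of $D_\pi(K)$ over the compact set $\mathcal K_R=\{0\prec K\preceq I:\rho(K)\le R\}$. The minimizer $K_R$ is unique. It equals $\operatorname{Cov}(X\mid Z_R)$ for the optimal encoder $Z_R=(K_R^{-1}-I)^{1/2}X+\xi$, where $\xi$ is independent standard Gaussian noise. A matrix $0\prec K\preceq I$ equals $K_R$ if and only if $\rho(K)=R$ and, for some $\beta>0$,*
$$G(K)=\beta K^{-1}-\Lambda,\qquad \Lambda\succeq0,\qquad \Lambda(I-K)=0.\tag{1}$$

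They state (1) for $R>0$. At $R=0$ it holds with $K=I$ and $\beta=\|G(I)\|$.

### 2.2 What Does a Larger Budget Give Up?

Throughout, $0\le R<R'$. For any label $Y$ generated from $X$ independently of the encoder noise, define its forgetting by
$$f(Y)=I(Z_R;Y)-I(Z_{R'};Y).$$
For a task in the suite, write $f_t=f(Y_t)=D_t(K_{R'})-D_t(K_R)$. If the task is scalar, $4^{f_t}$ is the factor by which its mean squared prediction error changes. These numbers do not depend on our choice of Gaussian encoders.

**Proposition 2** (Encoder independence). *Every optimal encoder $Z$ at rate $R$ satisfies $D_t(Z)=D_t(K_R)$ for all $t$.*

The proof is in Appendix A.

## 3 Sharp Limits on Forgetting

### 3.1 Example: correlation versus precision

Take two equally weighted tasks $Y_i=W_i+\epsilon_i$, with noise variances $8$ and $1$ and
$$\operatorname{Cov}(W)=\begin{pmatrix}264&-252\\-252&411\end{pmatrix}.$$
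At $R=\frac12\log_26\approx1.29$ and $R'=\frac12\log_2\frac{45000}{1352}\approx2.53$, the optimal residual covariances of $W$ are
$$\begin{pmatrix}84&-12\\-12&91\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}104&0\\0&13\end{pmatrix}.$$
Appendix B.1 verifies this. Nearly doubling the budget raises the first task's prediction error from $92$ to $112$.

The first bits describe the direction the signals share, because those bits serve both tasks. Once the residuals can be made independent, the optimum makes their variances proportional to the label noise. It then removes the correlation mainly by describing $W_2$, and stops paying for the information that helped $W_1$.

### 3.2 A Two-Rate Inequality and Its Converse

Optimality immediately gives $\det(K_R^{-1}K_{R'})<1$ and $\sum_t\pi_tf_t<0$. These are statements about geometric means, which allow an arbitrarily large loss to be offset elsewhere. Our main theorem upgrades both to arithmetic means.

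**Theorem 1** (Two-rate inequality). *For every task family and all $R<R'$,*
$$\operatorname{tr}(K_R^{-1}K_{R'})<d,\tag{2}$$
$$\sum_t\pi_t\operatorname{tr}\!\big(\Sigma_t(K_R)^{-1}\Sigma_t(K_{R'})\big)<\bar k.\tag{3}$$
*In particular, if all tasks are scalar, then*
$$\sum_t\pi_t4^{f_t}<1.\tag{4}$$

Inequality (2) is equivalent to
$$\mathrm{KL}\big(\mathcal N(0,K_{R'})\,\|\,\mathcal N(0,K_R)\big)<R'-R.\tag{5}$$
Thus the law of the residual moves by less than the number of bits added.

In form, (2) is the optimality condition of John's ellipsoid (John, 1948) and (4) is proportional fairness (Kelly, 1997). Those conditions come from maximizing a concave function over a convex set. That argument is unavailable here, since the log-variances are minimized and $K_{R'}$ is infeasible at rate $R$. The proof in Appendix A uses optimality at both rates.

**Theorem 2** (Every admissible pattern occurs). *Let $d\ge2$ and $(f_1,\dots,f_d)\in\mathbb R^d$. There are $d$ equally weighted scalar tasks on $\mathbb R^d$ and rates $R<R'$ with exactly these forgetting values if and only if $\frac1d\sum_t4^{f_t}<1$. The family can be chosen with $K_{R'}\prec I$.*

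So forgetting occurs even when no direction is dropped from the encoder. In the construction (Appendix B), the signals are individually large, but their sum has much smaller variance. At rate $R$, that variance is split evenly among $d$ nearly independent residuals. At rate $R'$, the noisiest task can inherit almost all of it.

### 3.3 How Many Tasks, How Many Bits

**Corollary 1** (Few tasks lose much). *Suppose all tasks are scalar, and let $b>0$. The tasks with $f_t\ge b$ have total weight less than $4^{-b}$, and*
$$\sum_t\pi_t[f_t]_+<\frac1{2e\ln2}\approx0.265.$$
*Neither bound can be lowered uniformly in $d$.*

The next result also covers labels outside the suite, such as class labels. Say that $Y$ *depends on $k$ features* if its conditional law given $X$ is a function of a $k$-dimensional linear projection of $X$.

**Corollary 2** (Arbitrary labels). *If $Y$ depends on $k$ features, then*
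$$f(Y)\le\max_{1\le j\le k}\frac j2\log_2\frac dj.\tag{6}$$
*If $k=1$ and $f(Y)\ge b>0$, then*
$$R'-R>\frac{4^b-1}{2\ln2}-b.\tag{7}$$
*For all $k\le d$, the right side of (6) is the supremum of $f(Y)$ over families, rates and such labels. The bound (7) cannot be raised uniformly in $d$.*

For a scalar task the supremum is $\frac12\log_2d$, and by Theorem 2 it is approached within the suite. Both corollaries are proved in Appendix C. Within half a bit of this limit, the loss can be total.

**Proposition 3** (Erasure). *For $d\ge3$ and $0<b<\frac12\log_2(d/2)$, there are $d+1$ scalar tasks on $\mathbb R^d$ and rates $R<R'$ such that one task $Y_0$ has $I(Z_R;Y_0)>b$ and $I(Z_{R'};Y_0)=0$.*

The dimension-free laws (4) and (7) fail for general sources.

**Proposition 4** (Failure without Gaussianity). *For every prime power $q$, there are a finite source, two tasks with weights arbitrarily close to $1/2$, and rates with $R'-R=\log_2(1+1/q)$ such that the first task loses more than $\log_2q-1$ bits, whichever optimal encoders are used.*

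Both propositions are proved in Appendix B.

## 4 When Little Is Forgotten

The families in Theorem 2 use very precise tasks. Large losses require this.

**Theorem 3** (Bounded SNR). *If $H_t\preceq LI$ for all $t$, then*
$$K_{R'}\preceq\big(1+\sqrt{1+L}\big)K_R,\qquad \Sigma_t(K_{R'})\preceq\sqrt{1+L}\;\Sigma_t(K_R).\tag{8}$$
*Let $\mathcal F(d,L)$ be the supremum of $f_t$ over all rates and all scalar tasks in such families of dimension at most $d$. With $\mu=\min\{d,\sqrt{1+L}\}$,*
$$\tfrac12\log_2\mu-\tfrac52\;\le\;\mathcal F(d,L)\;\le\;\tfrac12\log_2\mu.\tag{9}$$

A scalar task of SNR $L$ carries $\frac12\log_2(1+L)$ bits. At most half of that amount can be forgotten, and the fraction one half is asymptotically exact. The same argument identifies the source of forgetting.

**Proposition 5** (No forgetting). *If $K_R\prec I$, or if the $H_t$ commute, then $K_{R'}\preceq K_R$, and $f(Y)\le0$ for every label.*

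Forgetting therefore needs both noncommuting tasks and a direction that is still unencoded. Once every direction is encoded, all later optima refine one another, even if their eigenvectors keep rotating. The proofs are in Appendix D.

## 5 A Representation That Never Forgets

Call a family $(\widehat K_R)_{R\ge0}$ *nested* if $\widehat K_0=I$ and it decreases in the Loewner order. Given rates $0=R_0<R_1<\cdots$, form the blocks
$$\big(\widehat K_{R_j}^{-1}-\widehat K_{R_{j-1}}^{-1}\big)^{1/2}X+\xi_j$$
with independent standard Gaussian noises. The first $j$ blocks have residual covariance $\widehat K_{R_j}$. Each budget is then served by a prefix of one representation, as in Matryoshka embeddings (Kusupati et al., 2022), and no label is ever forgotten.

A fixed Gaussian pretext yields a nested family. Stiles and Wornell (2026) show that even the best such pretext can have an unbounded distortion ratio. Their guarantee for the pretext $\overline H$ is close to one at low SNR, but grows like $L/\ln L$. Nesting itself costs only a constant.

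**Theorem 4** (Nested approximation). *Every task family admits a nested family with $\rho(\widehat K_R)=R$ such that, for all $R\ge0$,*
$$D_\pi(\widehat K_R)\le D_\pi^*(R)+\min\Big\{D_\pi^*(R),\ \frac{\bar k}{2\ln2}\Big\}.$$

The family minimizes $D_\pi(K)+\gamma\,\mathrm{KL}(\mathcal N(0,K)\|\mathcal N(0,I))$ as $\gamma$ varies. This penalty, known from regularized scatter estimation (Sun et al., 2014), spends some rate on every direction. It thereby removes the cause identified in Proposition 5. The proof is in Appendix E.

## 6 Concluding Remarks

Re-optimizing a shared representation for a larger budget can harm a task or erase it entirely. In the Gaussian model the harm has sharp limits. A scalar task loses at most $\frac12\log_2d$ bits, and a loss of $b$ bits affects an exponentially small share of the suite and requires exponentially many extra bits.

Two constants remain undetermined. One is the additive constant in (9). The other is the best factor in Theorem 4: two suffices, while Section 3.1 and Proposition 2 show that exact optimality at all rates is impossible for nested encoders of any kind.

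# Appendix

## A Proof of the Two-Rate Inequality

### A.1 Proof of Proposition 2

For small $|s|$, let $K^s$ minimize $D_\pi+sD_t$ over $\mathcal K_R$. Proposition 1 applies to the perturbed weights after normalization. Since $Z$ is feasible, and optimal for $\pi$,
$$D_\pi(Z)+sD_t(Z)\ge D_\pi(K^s)+sD_t(K^s)\ge D_\pi(Z)+sD_t(K^s).$$
Thus $s\,[D_t(Z)-D_t(K^s)]\ge0$. Compactness and uniqueness give $K^s\to K_R$ as $s\to0$. Taking the limit from both sides proves the claim. ∎

### A.2 Comparing gradients at two points

**Lemma 1.** *Let $K,K'\succ0$ and $E=K'-K\ne0$. Then*
$$\operatorname{tr}\big(G(K)E\big)<\operatorname{tr}\big(G(K')(E+EK^{-1}E)\big).$$

*Proof.* Since $\Sigma_t(K')-\Sigma_t(K)=A_tEA_t^\top$, the resolvent identity gives
$$G_t(K)-G_t(K')=G_t(K')\,E\,G_t(K).$$
The right side of the claim minus the left side is therefore
$$\sum_t\pi_t\operatorname{tr}\Big(EG_t(K')E\,\big(K^{-1}-G_t(K)\big)\Big).$$
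Each $K^{-1}-G_t(K)$ is positive definite, so each term is nonnegative and vanishes only if $EG_t(K')E=0$. If all terms vanished, then $EG(K')E=0$. This is impossible because $G(K')\succ0$. ∎

### A.3 Proof of Theorem 1

Write $K=K_R$ and $K'=K_{R'}$, and let $(\beta,\Lambda)$ and $(\beta',\Lambda')$ be any multipliers satisfying (1). Put $E=K'-K\ne0$ and
$$\tau=\operatorname{tr}(K^{-1}E)=\operatorname{tr}(K^{-1}K')-d.$$
Using $\Lambda K=\Lambda$ and $K'\preceq I$,
$$\operatorname{tr}\big(G(K)E\big)=\beta\tau+\operatorname{tr}\big(\Lambda(I-K')\big)\ge\beta\tau.$$
Using $E+EK^{-1}E=K'K^{-1}E$, $\Lambda'K'=\Lambda'$ and $K\preceq I$,
$$\operatorname{tr}\big(G(K')(E+EK^{-1}E)\big)=\beta'\tau-\operatorname{tr}\big(\Lambda'(I-K)\big)-\operatorname{tr}\big(\Lambda'EK^{-1}E\big)\le\beta'\tau.$$
Lemma 1 now gives
$$\beta\tau\le\operatorname{tr}\big(G(K)E\big)<\beta'\tau.\tag{10}$$

The order of the rates has not yet been used. Exchanging them gives $\beta'\tau'<\beta\tau'$, where $\tau'=\operatorname{tr}(K'^{-1}K)-d$. Since $\det(K'^{-1}K)=4^{R'-R}>1$, the AM–GM inequality gives $\tau'>0$. Hence
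$$\beta'<\beta.\tag{11}$$
Now (10) forces $\tau<0$, which is (2). It then gives $\operatorname{tr}(G(K)E)<0$. This is (3), because
$$\operatorname{tr}\big(G_t(K)E\big)=\operatorname{tr}\big(\Sigma_t(K)^{-1}\Sigma_t(K')\big)-k_t.\qquad∎$$

## B Task Families That Forget

### B.1 A family with two explicit optima

Fix $d\ge2$, $r\in(0,\infty)^d$, $\delta>0$ and $\sigma\in(0,1)$. Define
$$w_i=\sqrt{\delta+\sigma r_i},\qquad u=\frac w{\|w\|},\qquad P=(1+\delta)I-ww^\top,\qquad P'=(1-\sigma)\operatorname{diag}(r).$$

**Lemma 2.** *Suppose $P\succ0$, and let $S$ satisfy $S\succeq P$, $S\succeq P'$ and $Sw=Pw$. Put $W=S^{1/2}X$, and take equally weighted tasks $Y_i=W_i+\epsilon_i$ with noise variances $\sigma r_i$. Then there are rates $R<R'$ with*
$$K_R=S^{-1/2}PS^{-1/2},\qquad K_{R'}=S^{-1/2}P'S^{-1/2},\qquad 4^{f_i}=r_i.$$
*Task $i$ has SNR $\|H_i\|=S_{ii}/(\sigma r_i)$.*

*Proof.* We have $H_i=S^{1/2}e_ie_i^\top S^{1/2}/(\sigma r_i)$, which gives the SNR and $\overline H\succ0$. Call the two displayed matrices $K$ and $K'$. Both are positive definite and at most $I$. Moreover,
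$$\Sigma_i(K)=\sigma r_i+P_{ii}=1,\qquad \Sigma_i(K')=\sigma r_i+P'_{ii}=r_i.$$
Hence $G(K')=\frac{1-\sigma}dK'^{-1}$, which is (1) with $\beta'=(1-\sigma)/d$ and $\Lambda'=0$.

Also $G(K)=S/d$. With $\beta=(1+\delta)/d$, the Sherman–Morrison formula gives
$$\Lambda:=\beta K^{-1}-G(K)=\frac{S^{1/2}ww^\top S^{1/2}}{d\,(1+\delta-\|w\|^2)}\succeq0.$$
Complementarity holds because $(I-K)S^{1/2}w=S^{-1/2}(S-P)w=0$.

Each matrix is therefore optimal at its own rate. They differ because $P$ is not diagonal, so by uniqueness their rates differ. Since $\beta>\beta'$, (11) shows that $K$ has the smaller rate. ∎

The example of Section 3.1, with all covariances divided by $92$, is the case $\delta=8/92$, $\sigma=1/14$, $r=(112,14)/92$. Indeed, $w=(4,3)/\sqrt{92}$ and
$$92(S-P)=20\begin{pmatrix}3\\-4\end{pmatrix}\begin{pmatrix}3&-4\end{pmatrix},\qquad 92(S-P')=\begin{pmatrix}160&-252\\-252&398\end{pmatrix}\succ0.$$

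### B.2 Proof of Theorem 2

Necessity is (4). For sufficiency, put $r_i=4^{f_i}$ and $\sigma=\delta^2$. As $\delta\downarrow0$,
$$P\to I,\qquad P'\to\operatorname{diag}(r),\qquad u\to(1,\dots,1)/\sqrt d.\tag{12}$$
Thus $u^\top(P-P')u\to1-\frac1d\sum_ir_i>0$. Fix any $\delta$ small enough that $P\succ0$ and $u^\top(P-P')u>0$, and set
$$S=P+M(I-uu^\top).$$
Then $S\succeq P$ and $Sw=Pw$. Taking the Schur complement of the $u$ entry shows that $S-P'\succ0$ for large $M$. Lemma 2 applies, and $K_{R'}\prec I$. ∎

### B.3 Proof of Proposition 3

Choose $4^b<\lambda<d/2$. Use the family of B.2 with $r_1=r_2=\lambda$ and the other $r_i$ small. It is invariant under exchanging the first two coordinates. The vector $v=(e_1-e_2)/\sqrt2$ is an eigenvector of every matrix that commutes with this exchange. For small $\delta$,
$$\frac{v^\top K_{R'}v}{v^\top K_Rv}=\frac{(1-\sigma)\lambda}{1+\delta}>4^b.$$

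Add the task $Y_0=v^\top X+\epsilon_0$ with noise variance $n_0$ and weight $\alpha$, scaling the other weights by $1-\alpha$. The symmetry persists. By uniqueness, the new optima $K,K'$ at the same rates have $v$ as an eigenvector, with eigenvalues $\kappa,\kappa'$. They converge to the old optima as $\alpha\downarrow0$. Taking $n_0$ and then $\alpha$ small gives
$$\frac{\kappa'+n_0}{\kappa+n_0}>4^b.$$

Finally, keep the task channels but shrink the input covariance to $S_0=I-(1-\kappa')vv^\top$. Since $\kappa<\kappa'$, we have $K,K'\preceq S_0\preceq I$. Shift both rates by $\frac12\log_2\kappa'$, so that the determinant constraints are unchanged. Each new feasible set lies inside the old one and contains the old minimizer. Hence $K$ and $K'$ remain optimal.

Now $Y_0$ has variance $\kappa'+n_0$. Its residual variance is $\kappa+n_0$ at the lower rate and $\kappa'+n_0$ at the higher rate, which gives the claim. Whitening the input restores the standard model. ∎

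### B.4 Proof of Proposition 4

We use a point–line source, a standard example in the study of common information (Muchnik, 1998). Let $X=(Y_1,Y_2)$ be a uniform incident point–line pair in the affine plane over $\mathbb F_q$. There are $q^2$ points, each on $q+1$ lines, and $q^2+q$ lines, each with $q$ points. Thus $I(Y_1;Y_2)=\log_2q$.

Write $I_j=I(Z;Y_j)$. Optimal encoders maximize $\pi_1I_1+\pi_2I_2$, and every encoder satisfies
$$I_1+I_2=I(Z;X)+\log_2q-I(Y_1;Y_2\mid Z).\tag{13}$$

Let $R=2\log_2q$, and first take equal weights. The encoder $Z=Y_1$ attains $I_1+I_2=R+\log_2q$. By (13), every optimal encoder has $I(Z;X)=R$ and makes $Y_1,Y_2$ conditionally independent. Two points lie on only one line, so each posterior fixes either the point or the line. Its entropy is at most $\log_2(q+1)$ in the first case and at most $\log_2q$ in the second.

Since $H(X\mid Z)=H(X)-R=\log_2(q+1)$, the point is almost surely fixed, and $I_1=2\log_2q$. For a finite source, the achievable triples $(I(Z;X),I_1,I_2)$ form a compact set. Hence $I_1>2\log_2q-1$ for every optimal encoder whenever the weights are close enough to $1/2$.

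Choose such weights with $\pi_2>\pi_1$, and let $R'=\log_2(q^2+q)$. The objective is $\pi_1(I_1+I_2)+(\pi_2-\pi_1)I_2$. The bounds $I_1+I_2\le R'+\log_2q$ and $I_2\le R'$ are both attained by $Z=Y_2$. Every optimal encoder must attain both, so it has $I_1=\log_2q$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

The first bound is Markov's inequality applied to (4). The second follows from (4) and $[\ln x]_+\le x/e$.

For sharpness, let $j$ be the largest integer strictly below $d4^{-b}$. By Theorem 2, $j$ of $d$ equally weighted tasks can each lose exactly $b$ bits, and $j/d\to4^{-b}$. Choosing $4^b=e$ gives the second constant. ∎

### C.2 Comparing Gaussian encoders on any label

**Lemma 3.** *Let $Y$ depend on $V=U^\top X$, where $U^\top U=I_k$. Put $B=U^\top K_RU$ and $B'=U^\top K_{R'}U$, and let $\nu_i$ be the eigenvalues of $B^{-1}B'$. Then*
$$f(Y)\le\tfrac12\sum_i[\log_2\nu_i]_+.$$

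*Proof.* Suppose $Z$ is jointly Gaussian with $V$ and $\operatorname{Cov}(V\mid Z)=B_1$. The posterior of $V$ is $\mathcal N(m,B_1)$ with $m\sim\mathcal N(0,I-B_1)$. Under $Z-V-Y$, the information $I(Z;Y)$ is therefore a function $\iota(B_1)$ of $B_1$ alone.

If $0\prec B_1\preceq B_2\preceq I$, realize these covariances by
$$Z_2=(B_2^{-1}-I)^{1/2}V+\xi,\qquad Z_1=\big(Z_2,\ (B_1^{-1}-B_2^{-1})^{1/2}V+\xi'\big).$$
The chain rule and data processing give
$$0\le\iota(B_1)-\iota(B_2)=I(Z_1;Y\mid Z_2)\le I(Z_1;V\mid Z_2)=\tfrac12\log_2\frac{\det B_2}{\det B_1}.$$

Write $B=CC^\top$ and $B'=C\operatorname{diag}(\nu_i)C^\top$. The matrix $B_0=C\operatorname{diag}(\min\{\nu_i,1\})C^\top$ lies below both. Therefore
$$f(Y)=\iota(B)-\iota(B')\le\iota(B_0)-\iota(B')\le\tfrac12\log_2\frac{\det B'}{\det B_0}.\qquad∎$$

### C.3 Proof of Corollary 2

The matrix $K_R^{1/2}UB^{-1}U^\top K_R^{1/2}$ is an orthogonal projector, so $UB^{-1}U^\top\preceq K_R^{-1}$. By (2),
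$$\sum_i\nu_i=\operatorname{tr}\big(UB^{-1}U^\top K_{R'}\big)<d.$$
If exactly $j\ge1$ of the $\nu_i$ exceed one, their product is at most $(d/j)^j$. If none does, $f(Y)\le0$. Lemma 3 gives (6).

Let $\lambda_i$ be the eigenvalues of $K_R^{-1}K_{R'}$. If $k=1$ and $f(Y)\ge b$, then $\max_i\lambda_i\ge\nu_1\ge4^b$. Inequality (5) reads
$$\sum_i(\lambda_i-1-\ln\lambda_i)<2\ln2\,(R'-R).$$
Each summand is nonnegative, and increasing on $[1,\infty)$. Keeping the largest eigenvalue gives (7).

For sharpness of (6), the case $d=1$ follows by letting $R'\downarrow R=0$. Otherwise the maximum occurs at some $j<d$. Use B.2 with $r_1=\dots=r_j=\lambda<d/j$ and the other entries small. Let $Y$ be $(W_1,\dots,W_j)$ plus Gaussian noise. By (12), $f(Y)\to\frac j2\log_2\lambda$ as $\delta$ and this noise vanish.

For (7), take $d>4^b$ and $r_1=4^b$, and let the other entries increase to $(d-4^b)/(d-1)$. By (12), $R'-R=\frac12\log_2(\det P/\det P')$ comes arbitrarily close to
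$$\frac{d-1}2\log_2\frac{d-1}{d-4^b}-b.$$
This tends to the right side of (7) as $d\to\infty$. ∎

## D Proof of the Bounded-SNR Results

### D.1 The extreme direction

We test the optimality conditions along an extreme generalized eigenvector. This device is familiar from uniqueness proofs for scatter estimators (Kent and Tyler, 1991).

**Lemma 4.** *Suppose $H_t\preceq LI$ for all $t$. Let $0\prec K,K'\preceq I$, and suppose the largest eigenvalue $\lambda$ of $K^{-1}K'$ exceeds one. Put $g(\lambda)=\lambda(1+L)/(\lambda+L)$, so that $g(\lambda)<\lambda$. Then*
$$\Sigma_t(K')\preceq g(\lambda)\Sigma_t(K),\qquad G(K)\preceq g(\lambda)G(K').$$
*Moreover, some vector $x$ satisfies $x^\top K^{-1}x=1$ and $\|x\|^2\le x^\top K'^{-1}x=1/\lambda$.*

*Proof.* Whiten the outputs so that $N_t=I$, and let $T=A_tK'A_t^\top\preceq LI$. Then $\Sigma_t(K')=I+T$ and $\Sigma_t(K)\succeq I+T/\lambda$. The ratio $(1+s)/(1+s/\lambda)$ increases in $s$ and equals $g(\lambda)$ at $s=L$. This proves the first inequality, and inversion gives the second.

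Take $x=K^{1/2}y$, where $y$ is a top unit eigenvector of $K^{-1/2}K'K^{-1/2}$. The norm bound follows from $K'^{-1}\succeq I$. ∎

### D.2 Upper bounds and Proposition 5

Take $K=K_R$ and $K'=K_{R'}$, with multipliers as in A.3. If $\lambda\le1$, then $K'\preceq K$ and the matrix inequalities are immediate. Suppose $\lambda>1$. Lemma 4, (1) and (11) give
$$\beta-x^\top\Lambda x=x^\top G(K)x\le g(\lambda)\,x^\top G(K')x\le\frac{g(\lambda)\beta'}\lambda<\beta\,\frac{1+L}{\lambda+L}.\tag{14}$$

Let $\Pi$ project onto $\ker(I-K)$. By (1),
$$\Lambda=\Pi\Lambda\Pi\preceq\beta\,\Pi K^{-1}\Pi=\beta\Pi.$$
So $x^\top\Lambda x\le\beta/\lambda$, and (14) yields $1-1/\lambda<(1+L)/(\lambda+L)$. This rearranges to $(\lambda-1)^2<1+L$.

Since $g$ is increasing and $g(1+\sqrt{1+L})=\sqrt{1+L}$, both parts of (8) follow. Together with (6), they give the upper bound in (9).

For Proposition 5, note that every family satisfies $H_t\preceq LI$ for some $L$, and that (14) requires $x^\top\Lambda x>0$. If $K\prec I$, then $\Lambda=0$, a contradiction.

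If the $H_t$ commute, work in a common eigenbasis. Sign-change symmetry and uniqueness make $K$ and $K'$ diagonal, and hence $\Lambda$ too. We may take $x$ along a coordinate $i$ with $K_{ii}=K'_{ii}/\lambda<1$. Then $\Lambda_{ii}=0$, again a contradiction.

In both cases $K'\preceq K$, and Lemma 3 gives $f(Y)\le0$. ∎

### D.3 Lower bound

Apply Lemma 2 in dimension $n\ge8$ with
$$r_1=\frac n8,\qquad r_i=\frac14\ \ (i\ge2),\qquad \delta=\frac1{8n},\qquad\sigma=\frac1{n^2}.$$
Then $\delta\le w_i^2\le2\delta$, so $\frac18\le\|w\|^2\le\frac14$. It follows that $P\succeq\frac34I$, $u_1^2\le2/n$ and $2r_1u_1^2\le\frac12$.

Put $v=e_1-u_1u$ and $S=P+2r_1vv^\top$. Since $v\perp w$, we have $Sw=Pw$. From $e_1e_1^\top\preceq2vv^\top+2u_1^2uu^\top$,
$$P'\preceq\tfrac14I+r_1e_1e_1^\top\preceq\tfrac34I+2r_1vv^\top\preceq S.$$
The lemma gives $f_1=\frac12\log_2(n/8)$. Also $S_{11}\le1+2r_1\le3r_1$, and $S_{ii}\le1+2r_1u_1^2u_i^2\le\frac32$ for $i\ge2$. Every SNR is therefore at most $6n^2$.

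If $\mu>32$, take $n=\lceil\mu/4\rceil$. Then $8\le n\le9\mu/32\le d$ and $6n^2\le\mu^2-1\le L$. Hence $\mathcal F(d,L)\ge\frac12\log_2(\mu/32)$. If $\mu\le32$, it suffices that $\mathcal F(d,L)\ge0$, which follows by letting $R'\downarrow R=0$. ∎

## E Proof of the Nested Approximation

### E.1 Construction

Let $F=2\ln2\,D_\pi$, so that $\nabla F=G$. For $\gamma>0$, the function
$$F(K)+\gamma(\operatorname{tr}K-\ln\det K)\tag{15}$$
has compact sublevel sets in the positive definite cone. It therefore has a minimizer, which satisfies
$$G(K)=\gamma(K^{-1}-I).\tag{16}$$
Every solution of (16) has $K\prec I$, since $G(K)\succ0$. Consequently
$$I+G(I)/\gamma\preceq K^{-1}\preceq I+\overline H/\gamma.\tag{17}$$

Let $K$ and $K'$ solve (16) with parameters $\gamma\ge\gamma'$. If $K'\not\preceq K$, Lemma 4 supplies $\lambda>1$ and $x\ne0$ with $\lambda\|x\|^2\le1$ and
$$\gamma(1-\|x\|^2)=x^\top G(K)x\le\lambda\,x^\top G(K')x=\gamma'(1-\lambda\|x\|^2)\le\gamma(1-\lambda\|x\|^2).$$
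This is impossible, so $K'\preceq K$. Taking $\gamma=\gamma'$ shows that the solution is unique.

Uniqueness and (17) make the solution continuous in $\gamma$. By (16), distinct parameters have distinct solutions. By (17), the rate thus increases strictly from $0$ to $\infty$ as $\gamma$ decreases. Indexing by rate and setting $\widehat K_0=I$ gives a nested family.

### E.2 Distortion

Fix $R>0$, and write $\widehat K=\widehat K_R$ and $K=K_R$. Their determinants agree, so minimality in (15) gives
$$F(\widehat K)\le F(K)+\gamma\operatorname{tr}(K-\widehat K).\tag{18}$$
Diagonalize the two matrices by a congruence, and form their minimum in that basis:
$$\widehat K=\sum_{i=1}^dc_ic_i^\top,\qquad K=\sum_{i=1}^d\nu_ic_ic_i^\top,\qquad Q=\sum_{i=1}^d\min\{\nu_i,1\}\,c_ic_i^\top.$$
Then $c_i^\top\widehat K^{-1}c_i=1$, and $Q$ lies below both $K$ and $\widehat K$.

Since both matrices are at most $I$, we have $\|c_i\|^2\le1$ and $\nu_i\|c_i\|^2\le1$. Treating $\nu_i<1$ and $\nu_i\ge1$ separately,
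$$(\nu_i-1)\|c_i\|^2\le\min\{\nu_i,1\}\,(1-\|c_i\|^2).$$
Summing, and using (16) and the monotonicity of $G$,
$$\gamma\operatorname{tr}(K-\widehat K)\le\gamma\operatorname{tr}\big((\widehat K^{-1}-I)Q\big)=\operatorname{tr}\big(G(\widehat K)Q\big)\le\operatorname{tr}\big(G(Q)Q\big).$$

Let $\theta_{t1},\dots,\theta_{tk_t}$ be the eigenvalues of $N_t^{-1/2}A_tQA_t^\top N_t^{-1/2}$. Since $\theta/(1+\theta)\le\min\{\ln(1+\theta),1\}$,
$$\operatorname{tr}\big(G(Q)Q\big)=\sum_{t,j}\pi_t\frac{\theta_{tj}}{1+\theta_{tj}}\le\min\{F(Q),\bar k\}\le\min\{F(K),\bar k\}.$$
Substituting in (18) and dividing by $2\ln2$ proves Theorem 4. ∎
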